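# Learning Low Displacement Rank Matrices with Unknown Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing dense weight matrices by structured ones is a standard way to compress a model. An $n\times n$ matrix $M$ has displacement rank $r$ if $AM-MB$ has rank $r$ for simple operators $A$ and $B$. Whereas the classical theory fixes these operators, we study the problem of learning them. To our knowledge, efficient recovery was known only in special cases with $r\le1$. We give a polynomial-time algorithm for generic instances with banded operators. It works for $r$ up to order $n^{1/2}$ for diagonal and subdiagonal operators, and order $n^{1/4}$ for tridiagonal ones. It uses $2r+O(1)$ matrix-vector products, and $2r$ are necessary even when the operators are known. For subdiagonal operators with separated weights, a smoothed analysis shows that recovery tolerates inverse-polynomial noise. Finally, we prove that the worst-case problem is NP-hard, already for diagonal operators.

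## I. Introduction

Dense linear maps account for much of the memory and computation of a neural network, and many structured families have been proposed to replace them. Low displacement rank (LDR) matrices [1] are among the most general. They include Toeplitz, Hankel, Vandermonde, and Cauchy matrices, have $O(rn)$ parameters, and have been used as compact network layers [2], [3].

Most of this work selects the displacement operators by hand, which amounts to knowing the structure of the problem in advance. Thomas et al. [4] instead treat them as trainable subdiagonal or tridiagonal matrices. They bound the VC dimension of the resulting networks, but fit the operators by gradient descent without a recovery guarantee. This leaves a basic question unanswered. *If a matrix has an exact LDR representation with unknown operators, can that representation be found efficiently?*

Our goal is to answer this question. The difficulty is that $AM-MB$, although linear in the operators, equals an unknown low-rank matrix. We first restrict attention to $r+O(1)$ columns, where this residual has a kernel of constant dimension. We then eliminate the rows of $A$ with a determinant. What remains is a polynomial equation of constant degree that holds at every row of $M$. Its coefficients solve a linear system, and they reveal the operators.

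**Related work.** A first group of results assumes known operators. It includes fast multiplication algorithms [5] and the recovery of Toeplitz-like matrices from $O(r)$ matrix-vector products [6].

A second group allows unknown operators but has $r\le1$. Liesen and Luce [7] recover the nodes of a Cauchy matrix, and the Sidelnikov–Shestakov attack [8] treats the rank-one diagonal case over finite fields. For $r=0$ and $A=B$ the constraint is a commutation relation, and its linearity in the unknown operator has been used to infer graphs [9], [10]. We use the same linearity once the residual has been eliminated.

A third group searches for low-rank matrices in an arbitrary linear space [11], [12], with systems whose size grows exponentially in $r$.

Fitting a vanishing polynomial by linear algebra is itself a familiar device. It appears in the eight-point algorithm and its Grassmannian extensions [13], [14], in subspace clustering [15], and in the recovery of algebraic-geometry codes from quadrics [16]. What is new here is the reduction of displacement structure to such a fit, and the proof that the dependent rows of a single matrix determine it.

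**Contributions.** We establish four results.

i) We recover generic LDR matrices with unknown banded operators in polynomial time, and show that the operators are unique up to explicit symmetries (Theorem 1).

ii) We prove polynomial noise tolerance for weighted shift operators with separated weights and smoothed generators (Theorem 2).

iii) We show that our number of queries is optimal up to an additive constant (Proposition 1).

iv) We prove that the worst-case problem is NP-hard (Theorem 3).

**Paper outline.** Section II formulates the problem. Sections III and IV treat exact and noisy recovery, Section V gives the lower bounds, and Section VI concludes. Three technical claims are proved in the appendix.

*Notation.* Indices are taken modulo $n$. We write $M_i$ for row $i$, $M_{I,J}$ for a submatrix, and $H_J$ for the rows of $H$ indexed by $J$. The rows of $G$ and $H$ are $g_i$ and $h_j$. Matrices indexed by subsets are padded with zeros when needed. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

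### A. Fundamentals of displacement structure

A pair of real $n\times n$ matrices $(A,B)$ is *admissible* if their spectra are disjoint. The map $M\mapsto AM-MB$ is then invertible. Hence any *generators* $G,H\in\mathbb R^{n\times r}$ define a unique $M$ through

$$AM-MB=GH^\top, \tag{1}$$

and $M$ is a rational function of $\theta=(A,B,G,H)$.

A matrix has *offsets* $\mathcal D$ if its entry $(i,k)$ is zero whenever $k-i\notin\mathcal D$. Offsets $\{0\}$ for both operators give the Cauchy-like matrices. Offsets $\{-1\}$ and $\{-1,0,1\}$ give the subdiagonal and tridiagonal classes of [4], including their corner entries.

## II. Problem statement

Fix nonempty offset sets $\mathcal D_A,\mathcal D_B$, and let $w$ be the largest absolute value of an offset. Implicit constants may depend on $w$.

**Problem 1.** *Given $r\ge1$ and query access to $x\mapsto Mx$ and $x\mapsto M^\top x$, find a representation (1) of $M$, under the assumptions that: (AS1) the unknown pair $(A,B)$ is admissible and has offsets $\mathcal D_A,\mathcal D_B$; and (AS2) the unknown residual $AM-MB$ has rank at most $r$.*

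**(AS1) Banded operators.** Transposing (1) exchanges the two operators. We may therefore assume that $s:=|\mathcal D_A|\ge|\mathcal D_B|$, and that $\mathcal D_A=\{0\}$ only if $\mathcal D_B=\{0\}$. We call the latter situation the *diagonal case*.

**(AS2) Low-rank residual.** The rank of the residual does not change under $(A,B)\mapsto(\mu(A),\mu(B))$, where $\mu(z)=cz+\lambda$ and $c\ne0$. We require $\lambda=0$ unless both offset sets contain $0$. In the diagonal case we also allow any Möbius map $\mu(z)=(\gamma+\delta z)/(\alpha+\beta z)$ with no pole on the spectra, since

$$\mu(A)M-M\mu(B)=(\alpha\delta-\beta\gamma)(\alpha I+\beta A)^{-1}GH^\top(\alpha I+\beta B)^{-1}. \tag{2}$$

Pairs related in these ways are called *equivalent*.

## III. Algebraic solution and recovery guarantees

### A. Elimination of the unknown operator

Let $m=3$ in the diagonal case and $m=s+1$ otherwise. Define the windows

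$$J=\{1,\dots,r+m\},\qquad W=\{1-w,\dots,r+m+w\}.$$

Suppose that $H_J$ has rank $r$. Let the $m$ columns of $U$ be a basis of $\ker H_J^\top$, and put $V=BU$, which is supported on $W$. Multiplying (1) by $U$ gives

$$\sum_{d\in\mathcal D_A}A_{i,i+d}\,M_{i+d,J}\,U=M_{i,W}V\qquad\text{for all }i. \tag{3}$$

Introduce row vectors of variables $q\in\mathbb R^W$ and $p_d\in\mathbb R^J$ for $d\in\mathcal D_A\setminus\{0\}$. If $0\in\mathcal D_A$, put $p_0=q_J$. Row $i$ of $M$ supplies a point $z_i$, given by $q=M_{i,W}$ and $p_d=M_{i+d,J}$. By (3), the $(s+1)\times m$ matrix

$$\Phi(U,V)=\begin{bmatrix}(p_dU)_{d\in\mathcal D_A}\\ qV\end{bmatrix}$$

has dependent rows at every $z_i$. This statement no longer involves the entries of $A$.

Let $\mathcal P$ be the span of all products of a variable $q_j$ with an $s\times s$ minor of the matrix with rows $p_d$. This is a known space of dimension $\Lambda=O(r^{s+1})$. By the Laplace and Cauchy–Binet formulas, it contains the maximal minors of $\Phi(U,V)$. These minors therefore belong to

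$$\mathcal N=\{F\in\mathcal P: F(z_1)=\dots=F(z_N)=0\},$$

where $L=1+m+2w$ and $N=(2(L+1)w+1)\Lambda$. Outside the diagonal case, fix a nonzero $d_*\in\mathcal D_A$.

**Algorithm 1.**

1. Query the columns and the rows of $M$ indexed by $W$.
2. Compute $\mathcal N$.
3. Compute $(\hat U,\hat V)$ as follows.
   - Outside the diagonal case, take $0\ne F\in\mathcal N$. Let $\hat U$ be a basis of the orthogonal complement of $\{x: F\equiv0\text{ when }p_{d_*}=x\}$. Solve the linear equation $\det\Phi(\hat U,\hat V)=F$ for $\hat V$.
   - In the diagonal case, take a basis $F_1,F_2,F_3$ of $\mathcal N$. Let $(\hat U,\hat V)$ be a random basis of $\{X\in\mathbb R^{J\times3}:\sum_k(qX)_kF_k\equiv0\}$.
4. Solve $\hat AM\hat U=M\hat V$ for $\hat A$ with offsets $\mathcal D_A$. Solve $\hat B_{W,J}\hat U=\hat V$ for $\hat B_{W,J}$ with offsets $\mathcal D_B\cup\{0\}$. If $0\notin\mathcal D_B$, subtract $\hat B_{11}I$ from both operators.
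5. Let $\hat G$ be the first $r$ columns of $\hat AM-M\hat B$.
6. For each $j$, solve $(\hat AM)_{J,j}=M_{J,:}\hat B_{:,j}+\hat G_J\hat h_j^\top$ for $\hat h_j$ and the entries of $\hat B_{:,j}$ allowed by $\mathcal D_B$.

Every step is linear algebra on the queried entries. With these definitions, our first result reads as follows.

**Theorem 1.** *There is a constant $C=C(w)$ such that, if $n\ge Cr^{s+1}$, the following hold for generic $\theta$.*

*(i) Algorithm 1 makes $2(r+m+2w)$ queries and $O(nr^2+r^{3s+3})$ arithmetic operations. With probability one, it returns a pair equivalent to $(A,B)$ and generators satisfying $\hat AM-M\hat B=\hat G\hat H^\top$.*

*(ii) Every admissible pair $(A',B')$ with the prescribed offsets and $\operatorname{rank}(A'M-MB')\le r$ is equivalent to $(A,B)$.*

*Proof.* We begin with an elementary fact.

**Lemma 1.** *If $P,Q$ are linear maps, $\operatorname{rank}Q\ge2$, and $Px,Qx$ are dependent for all $x$, then $P=\lambda Q$ for a scalar $\lambda$.*

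Indeed, write $Px=\lambda(x)Qx$ whenever $Qx\ne0$. If $Qx$ and $Qy$ are independent, considering $x+y$ shows that $\lambda(x)=\lambda(y)$. As $\operatorname{rank}Q\ge2$, it follows that $\lambda$ is constant on a dense set, which proves the lemma.

We derive the theorem from four conditions.

1) $(A,B)$ is admissible, $B$ is invertible, any $r$ rows of $H_J$ are independent, and $G_J$ has rank $r$.

2) The matrix $K$ obtained by stacking $(H^\top B^{-l})_{:,W}$ for $l=2,\dots,L+1$ has full column rank.

3) $\dim\mathcal N\le3$ in the diagonal case, and $\dim\mathcal N\le1$ otherwise.

4) For all $i$ and $j$, the rows of $M_{i+\mathcal D_A,J}$ and $H_J^\top$ are jointly independent, and so are the columns of $M_{J,j-\mathcal D_B}$ and $G_J$.

The next two claims are proved in the appendix.

**Claim 1.** *If $n\ge Cr^{s+1}$, conditions 1)–4) hold generically.*

**Claim 2.** *Assume 1)–3). After a change of basis of $U$, every outcome of step 3 has the following form. Outside the diagonal case, $\hat U=U$ and $\hat V=cV+\lambda U$, where $c\neq0$, and $\lambda=0$ if $0\notin\mathcal D_A$. In the diagonal case, $\hat U=\alpha U+\beta V$ and $\hat V=\gamma U+\delta V$, where $\alpha\delta\ne\beta\gamma$.*

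Any $m$ rows of $U_J$ are independent, since otherwise a nonzero vector of $\ker H_J^\top$ would be supported on $r$ coordinates. Also, condition 4) says that the vectors $M_{i+d,J}U$, $d\in\mathcal D_A$, are independent for each $i$.

Outside the diagonal case, these two facts make the solutions in step 4 unique, because each row of $\hat B_{W,J}$ has at most $|\mathcal D_B|+1\le m$ unknowns. The solutions are $cA+\lambda I$ and $(cB+\lambda I)_{W,J}$. The subtraction removes $\lambda$ if $0\notin\mathcal D_B$. Step 5 then returns $G$ times an invertible matrix. By condition 4), step 6 has a unique solution, which consists of $cB+\lambda I$ and the corresponding generator.

In the diagonal case, let $a_i,b_j$ be the diagonal entries of $A,B$. Since $M_iU\ne0$, step 4 requires

$$\hat a_i(\alpha+\beta a_i)=\gamma+\delta a_i.$$

The two affine expressions cannot both vanish, so $\hat A=\mu(A)$. Likewise, $\hat b_j=\mu(b_j)$ for $j\in J$. By (2), applied to the first $r$ columns, $\hat G$ has the column space of $(\alpha I+\beta A)^{-1}G$.

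Let $\tilde U$ be a basis of $\ker G_J^\top$. Then $\tilde U^\top AM_{:,j}=b_j\tilde U^\top M_{:,j}$ by (1), and $\tilde U^\top M_{:,j}\ne0$ by condition 4). Multiplying the equation in step 6 by $\tilde U^\top(\alpha I+\beta A)$ gives $\hat b_j(\alpha+\beta b_j)=\gamma+\delta b_j$. Hence $\hat B=\mu(B)$, and $\hat H$ is determined because $\hat G_J$ has rank $r$. Conversely, (2) supplies a solution whenever $\mu$ has no pole on the spectra, which happens with probability one.

Steps 2 and 3 solve systems of size $O(r^{s+1})$, and the remaining steps cost $O(nr^2)$. This proves (i).

For (ii), observe first that $M_{:,J}$ has full column rank. Otherwise, for a nonzero $u$ in its kernel, the products of $q_Ju$ with the $s\times s$ minors would give at least $r+m$ independent elements of $\mathcal N$, contrary to condition 3).

Choose $m$ independent columns $U'$ in the kernel of $(A'M-MB')_{:,J}$, and put $V'=B'U'$. The maximal minors of $\Phi(U',V')$ lie in $\mathcal N$. Moreover, the range of $U'$ contains no eigenvector $u$ of $B'$, since $Mu\neq0$ would be an eigenvector of $A'$ with the same eigenvalue.

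Outside the diagonal case, this gives $\det\Phi(U',V')\not\equiv0$, using Lemma 1 when $0\in\mathcal D_A$. This determinant vanishes whenever $p_{d_*}U'=0$, so Claim 2 and a comparison of dimensions show that $U'$ and $U$ have the same range.

In the diagonal case, a nontrivial combination of the three minors is the determinant of $\Phi(U'X,V'X)$ for some $3\times2$ matrix $X$ of rank two. By Lemma 1 it is nonzero. The minors thus form a basis of $\mathcal N$ and, suitably signed, are the entries of the cross product $qU'\times qV'$.

In both cases, $(U',V')$ is a possible outcome of step 3, and $(A',B')$ solves step 4. Its residual therefore has rank $r$ already on the first $r$ columns, so the pair also solves step 6. The uniqueness established above proves (ii). ∎

For the three main classes, Theorem 1 gives the following.

| Operators | Range of $r$ | Queries | Ambiguity |
|---|---|---|---|
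| Diagonal | $r\le cn^{1/2}$ | $2r+6$ | Möbius maps |
| Subdiagonal | $r\le cn^{1/2}$ | $2r+8$ | scaling |
| Tridiagonal | $r\le cn^{1/4}$ | $2r+12$ | affine maps |

Since the exceptional set has measure zero, the theorem applies almost surely after an arbitrarily small Gaussian perturbation of any parameter vector. It does assume exact query answers, which is the issue we address next.

## IV. Robust recovery from noisy queries

We now take $\mathcal D_A=\mathcal D_B=\{1\}$, which is the subdiagonal class with the order of the indices reversed. Writing $a_i=A_{i,i+1}$ and $b_j=B_{j-1,j}$, equation (1) becomes

$$a_iM_{i+1,j}-b_jM_{i,j-1}=\langle g_i,h_j\rangle. \tag{4}$$

Here $J=\{1,\dots,r+2\}$. In this section, put $p_i=M_{i+1,J}$, $q_i=M_{i,J-1}$, and $B_0=\operatorname{diag}(b_j)_{j\in J}$, so that

$$a_ip_i=q_iB_0+g_iH_J^\top. \tag{5}$$

Let $U=[u_1,u_2]$ be an orthonormal basis of $\ker H_J^\top$, and let $\Omega=u_1u_2^\top-u_2u_1^\top$. Then $T^*=\Omega B_0/\|\Omega B_0\|_F$ satisfies $p_iT^*q_i^\top=0$ for every $i$, by (5) and the antisymmetry of $\Omega$.

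This leads to the following least-squares form of Algorithm 1, which reads $r+3$ rows and $r+3$ columns.

1. Let $T$ minimize $\sum_i(p_iTq_i^\top)^2$ subject to $\|T\|_F=1$.
2. Set $\hat b_1=1$, and $\hat b_k=-T_{1k}/T_{k1}$ for $k\in J\setminus\{1\}$. These define $\hat B_0$.
3. Set $\hat a_i=\langle q_i\hat B_0T,p_iT\rangle/\|p_iT\|^2$. Let $\hat g_i$ be the first $r$ entries of $\hat a_ip_i-q_i\hat B_0$.
4. For each $j$, fit $(\hat b_j,\hat h_j)$ by least squares to the equations (4) with $i\in J$, using $\hat a_i$ and $\hat g_i$.

Let $\hat M$ be the matrix represented by the output.

**Theorem 2.** *For each $\kappa\in(0,1/2]$ there is a constant $C$ with the following property. Suppose that:*

*1) $\kappa\le|a_i|\le1-\kappa$ and $1\le|b_j|\le1/\kappa$ for all $i,j$;*

*2) the entries of $G$ and $H$ are independent Gaussians with arbitrary means in $[-1,1]$ and standard deviation $\sigma\in[1/n,1]$;*

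*3) $n\ge Cr^2$.*

*Then, with probability at least $1-1/n$, for every $\epsilon\le n^{-C}$ and every perturbation of the queried entries by at most $\epsilon$,*

$$\|\hat A-A/b_1\|_F+\|\hat B-B/b_1\|_F+\|\hat M-M\|_F\le n^C\epsilon.$$

*Proof.* Call a quantity *large* if it is at least $n^{-O(1)}$, with an exponent depending only on $\kappa$. The probabilistic content of the theorem is the following claim, proved in the appendix.

**Claim 3.** *With probability at least $1-1/n$, the entries of $G,H,M$ are $n^{O(1)}$, and the following quantities are large:*

*a) the least singular value of every $r\times r$ submatrix of $G_J$ and $H_J$, and $|\Omega_{jk}|$ for $j\ne k$;*

*b) $\|p_iU\|$ and the least singular value of $[M_{J,j-1},G_J]$, for all $i,j$;*

*c) the minimum of $\sum_i(p_iTq_i^\top)^2$ over unit matrices $T$ orthogonal to $T^*$.*

Work on this event. Without noise, step 1 returns $\pm T^*$. Since $T^*_{1k}$ and $T^*_{k1}$ are proportional to $\Omega_{1k}b_k$ and $-\Omega_{1k}b_1$, step 2 returns $b_k/b_1$. By (5), step 3 returns $a_i/b_1$ and $\hat G=GH_{\{1,\dots,r\}}^\top/b_1$. Step 4 then returns $B/b_1$ and the corresponding generator.

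With noise, the linear system in step 1 changes by $n^{O(1)}\epsilon$. By c), its least singular vector changes by $n^{O(1)}\epsilon$, up to a sign that cancels in later steps. Steps 2 and 3 divide polynomially bounded quantities by quantities that are large by a) and b). The least-squares systems in step 4 have large least singular values, again by a) and b). Each of the four steps therefore amplifies the error by at most $n^{O(1)}$.

Finally, condition 1) gives $\|AX-XB\|_F\ge\kappa\|X\|_F$ for every $X$. Hence the solution of (1) also changes by at most $n^{O(1)}\epsilon$. ∎

Within condition 1), the operators are arbitrary, and only the generators are smoothed. If each query is corrupted by independent standard Gaussian noise, averaging $O(\epsilon^{-2}\log n)$ repetitions gives the required accuracy with high probability. A representation with $O(rn)$ parameters and error $\delta$ is thus learned with $\operatorname{poly}(n,1/\delta)$ samples and time. We have not optimized the exponent.

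## V. Limits of recovery

We first show that not knowing the operators costs only a constant number of queries.

**Proposition 1.** *Let $r^2<n$, and let an admissible pair $(A,B)$ be known. Any measurable algorithm making fewer than $2r$ adaptive queries fails to recover $M$ for almost every $(G,H)$.*

*Proof.* The matrices whose residual has rank $r$ form an analytic manifold of dimension $2rn-r^2>(2r-1)n$. The map $(G,H)\mapsto M$ is a submersion onto it at generators of full rank. Each query consists of $n$ linear measurements. It therefore suffices to show that $k$ adaptive linear measurements identify only a null subset of an analytic manifold of dimension greater than $k$.

For $k=0$, that subset has at most one point. For $k>0$, consider a connected component. If the first measurement is constant on it, discard that measurement. Otherwise its differential is nonzero off a closed null set, and we apply the induction hypothesis to its level sets, followed by Fubini's theorem. Integrating over the random seed covers randomized algorithms. ∎

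We next show that genericity cannot simply be dropped from Theorem 1.

**Theorem 3.** *Given a rational $n\times n$ matrix $M$ and an integer $r$, it is NP-hard to decide whether some admissible diagonal pair satisfies $\operatorname{rank}(AM-MB)\le r$. This remains true when $r\le n^{\eta}$, for any fixed $\eta>0$.*

*Proof.* We reduce from vertex cover. By taking four disjoint copies of the input graph, we may assume that its cover number $\tau$ is a multiple of four, and ask whether $\tau\le4k$.

Let the graph have $E$ edges. Define a linear map $\pi$ from $\mathbb R^E\times\mathbb R^E$ to vectors indexed by vertices: for the edge $f=uv$, set

$$\pi(e_f,0)=e_u+e_v,\qquad \pi(0,e_f)=e_u-e_v.$$

Let the $t$ rows of $Z_0$ be a rational basis of $\ker\pi$, and let $M_0$ be $Z_0$ stacked on $[I_E,\,I_E]$. We distinguish three *groups*: the two halves of the columns, and the first $t$ rows. Form $M$ by appending to each group, in turn, all pairwise sums of its members. We show that the minimum displacement rank of $M$ lies in $[t+\tau-3,\;t+\tau]$.

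Suppose first that the diagonal entries of the operators are constant on each group. Let them be $b_1,b_2$ on the column groups, $a_0$ on the row group, and $a_f$ on the row of edge $f$. The appended rows and columns then do not affect the rank. Divide the two halves of the residual by $a_0-b_1$ and $a_0-b_2$. Its rank is now $t$ plus the rank of the matrix with rows

$$\frac{a_f-b_1}{a_0-b_1}(e_u+e_v)+\frac{a_f-b_2}{a_0-b_2}(e_u-e_v),\qquad f=uv. \tag{6}$$

Each row is nonzero and supported on its edge. A column basis must meet the support of every row, so it is a vertex cover, and the rank is at least $\tau$. Conversely, take $(b_1,b_2,a_0)=(0,1,1/3)$. The choices $a_f=1/3$ and $a_f=-1$ turn (6) into $2e_u$ and $-6e_v$, so rank $\tau$ is attained.

It remains to show that making one group constant increases the rank by at most one. By transposition, consider a column group. Its members are $Yx$, where $Y$ holds the original columns and $x$ ranges over the vectors $e_k$ and $e_k+e_l$. Let $b_x$ be their diagonal entries in $B$. Let $P$ and $Q$ be the maps $AY$ and $Y$, taken modulo the column space of the current residual.

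We have $Px=b_xQx$ on all the listed vectors. The quadratic map $x\mapsto Px\wedge Qx$ thus vanishes on them, and hence identically. By Lemma 1, one of two cases holds.

- The maps $P$ and $Q$ are dependent. Then $P=b_xQ$ for one of the listed $x$, and assigning this value to the whole group does not enlarge the column space.
- Their ranges lie in a common line. Then assigning any $b_x$ to the whole group enlarges the column space by at most one dimension.

The pair remains admissible in both cases. Treating the three groups in turn proves the asserted interval.

Consequently, $\tau\le4k$ if and only if the minimum is at most $r=t+4k$. Padding with zero rows and columns does not change the minimum, and makes $M$ square with $r\le n^\eta$. ∎

## VI. Conclusions

We showed that the operators of a generic LDR matrix of small displacement rank can be learned in polynomial time, with essentially the number of queries needed when they are known. The method rests on a determinantal identity whose degree depends on the number of diagonals and not on the rank. We also proved noise tolerance for weighted shifts, and worst-case hardness for diagonal operators.

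Three questions remain. Our algorithm needs $n\gtrsim r^{s+1}$, and we do not know whether larger ranks are tractable. Polynomial noise tolerance is open for tridiagonal operators. Worst-case hardness is open for the non-diagonal classes.

## Appendix: Proofs of Claims 1–3

We first record a lemma used in Claims 1 and 2. Let $Y(q)$ be the matrix with row $qV$ and, if $0\in\mathcal D_A$, the additional row $qU$. Let $\mathcal Z\subset\mathbb C^W$ be the set where its rows are dependent.

**Lemma 2.** *Under conditions 1) and 2) of Section III, the matrix $\alpha U+\beta V$ has rank $m$ for every nonzero $(\alpha,\beta)\in\mathbb C^2$, and $\mathcal Z$ has codimension at least two.*

*Proof.* A drop in rank would give an eigenvector $u$ of $B$, supported on $J$, with $H^\top u=0$. Then $Ku=0$, contrary to condition 2). If $0\notin\mathcal D_A$, the set $\mathcal Z$ is a subspace of codimension $m\ge2$. Otherwise $m\ge3$, and $\mathcal Z$ is a one-parameter union of subspaces of codimension $m$. ∎

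In particular, polynomials whose common zero set is $\mathcal Z$ have no nonconstant common factor.

### A. Proof of Claim 1

Each condition asks that finitely many matrices, with entries rational in $\theta$, have at least a prescribed rank. It therefore suffices to give one admissible example for each matrix. This is immediate for condition 1).

*Condition 2).* Note that $rL\ge|W|$. If $0\in\mathcal D_B$, take $B$ diagonal with distinct positive entries. Split $W$ into $r$ sets of size at most $L$, and let the columns of $H$ be their indicators. Then $K$ is a direct sum of Vandermonde matrices of full column rank.

Otherwise, take $B$ to be the cyclic shift with an offset $d\in\mathcal D_B$. The entry of $K$ in row $(l,t)$ and column $j$ is $H_{j+ld,t}$. Order the rows lexicographically, and order the columns in the direction of $d$. For $C$ large, no index wraps around. In every leading square submatrix, the bottom-right variable occurs in no other position. By induction, all leading minors are nonzero polynomials in $H$.

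From now on, fix $B$ and $H$ satisfying their parts of conditions 1) and 2).

*Condition 3), outside the diagonal case.* Choose $\Lambda$ *centers* in $\{1,\dots,N\}$, spaced $2(L+1)w+1$ apart. For each center $i$ and each nonzero $d\in\mathcal D_A$, form the path

$$i+d,\quad i+d+\bar d,\quad\dots,\quad i+d+L\bar d,$$

where $\bar d=\max\mathcal D_A$ if $d>0$, and $\bar d=\min\mathcal D_A$ if $d<0$. These paths are disjoint, since offsets of the same sign are distinct modulo $\bar d$. Prepend $i$ to the path for $d_*$.

Write $\nu(k)$ for the successor of $k$ on its path. Set $A_{k,\nu(k)}=1$, and all other entries of $A$ to zero. This matrix has the prescribed offsets and is nilpotent, so $(A,B)$ is admissible. Equation (1) gives

$$M_k=-\sum_{l\ge0}g_{\nu^l(k)}H^\top B^{-l-1},$$

where the sum stops at the end of the path.

Fix a center $i$. By condition 2), each $p_d$ with $d\ne0,d_*$ can be given any value by choosing the generators on its path. For any $g_i$, the generators on the remaining path can give $q=M_{i,W}$ any value. Finally, $p_{d_*}=qB_{W,J}+g_iH_J^\top$. As $G$ varies, the points $z_i$ at the centers therefore range independently over

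$$\mathcal X=\{(p,q):p_{d_*}U=qV\}.$$

Since $\dim\mathcal P=\Lambda$, we can choose them so that every $F\in\mathcal N$ vanishes on all of $\mathcal X$.

We show that such an $F$ is a multiple of $f=\det\Phi(U,V)$. Let $s'=|\mathcal D_A\setminus\{0\}|$, and fix a real $q\notin\mathcal Z$. Then $F(\cdot,q)$ is an alternating $s'$-linear form. It vanishes if any argument $p$ satisfies $pU=qV$. If $0\in\mathcal D_A$, it also vanishes if an argument equals $q_J$. By linearity, it vanishes whenever an argument lies in

$$\{p: pU\in\text{row space of }Y(q)\},$$

a subspace of codimension $s'$. Alternating $s'$-linear forms with this property make up a one-dimensional space, which is spanned by $f(\cdot,q)$.

Hence $F=c(q)f$ for a rational function $c$. Its reduced denominator divides all the coefficients of $f$, viewed as a polynomial in $p$. Their common zero set is $\mathcal Z$, so the denominator is constant. Since $F$ and $f$ are homogeneous of the same degree in $q$, the function $c$ is constant.

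*Condition 3), diagonal case.* We use the following theorem [17, Thm. 6.4]. If a $2\times3$ matrix $Y$ of complex linear forms satisfies $x^\top Yy\not\equiv0$ for all nonzero $x,y$, then its $2\times2$ minors generate a prime ideal of codimension two. By Lemma 2 it applies to $Y(q)$. Thus $\mathcal Z$ is irreducible, and the quadrics vanishing on it are spanned by the three minors.

Row $i$ supplies $q=g_iH_J^\top(a_iI-B_{J,J})^{-1}$. Over $\mathbb C$, these points cover $\mathcal Z$ except for finitely many subspaces of codimension three. They are therefore Zariski dense in $\mathcal Z$, and remain so for real parameters, since the parametrization is rational. Different rows have separate parameters $(a_i,g_i)$. We can thus choose $\Lambda$ rows so that $\mathcal N$ contains only quadrics vanishing on $\mathcal Z$.

*Condition 4).* For its first half, we need the vectors $M_{i+d,J}U$ to be independent. If $\mathcal D_A\ne\{0\}$, use the path construction with $i$ as a center. These vectors are then the rows of $Y(q)$ together with $s'-1$ arbitrary vectors, and can be made independent.

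If $\mathcal D_A=\{0\}$, we need $g_iH^\top(a_iI-B)^{-1}U\ne0$. If this failed for all $(a_i,g_i)$, expanding at $a_i=0$ would give $KU=0$, contrary to condition 2).

For the second half, apply the same constructions to the transpose of (1), with the same windows. They require only that $m\ge2$ and that $m$ be at least the number of offsets. ∎

### B. Proof of Claim 2

Outside the diagonal case, Lemma 2 gives $f=\det\Phi(U,V)\not\equiv0$, so $f$ spans $\mathcal N$. Substituting $p_{d_*}=x$ makes $f$ vanish identically exactly when $xU$ lies in the row space of $Y(q)$ for all $q\notin\mathcal Z$.

Suppose that this happens with $xU\ne0$. If $0\notin\mathcal D_A$, it contradicts $\operatorname{rank}V\ge2$. Otherwise, let the columns of $X$ be a basis of $(xU)^\perp$. Then $qUX$ and $qVX$ are always dependent, and $\operatorname{rank}(UX)=m-1\ge2$. Lemma 1 gives $(V-\lambda U)X=0$, contrary to Lemma 2.

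Thus $\hat U$ has the range of $U$. We may take $\hat U=U$ and $F=cf$, so that $\det\Phi(U,\hat V-cV)\equiv0$. If $0\notin\mathcal D_A$, this forces $\hat V=cV$. Otherwise $qU$ and $q(\hat V-cV)$ are always dependent, and Lemma 1 gives $\hat V=cV+\lambda U$.

In the diagonal case, a linear relation among the three entries of $qU\times qV$ would make $qUX$ and $qVX$ always dependent for some $X$ of rank two. Lemmas 1 and 2 exclude this. These entries therefore form a basis of $\mathcal N$. Choosing another basis only multiplies the solutions in step 3 on the right by a fixed invertible matrix.

Now suppose that $qX$ is always orthogonal to $qU\times qV$. Then $qX=\alpha(q)\,qU+\beta(q)\,qV$ off $\mathcal Z$, so that

$$qX\times qV=\alpha(q)\,(qU\times qV).$$

Hence $\alpha$ is a rational function of degree zero whose reduced denominator divides all three minors. By Lemma 2 it is constant, and the same holds for $\beta$. The solution space is therefore spanned by $U$ and $V$, which are independent by Lemma 2. ∎

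### C. Proof of Claim 3

We use two published bounds.

- An $r\times r$ matrix with independent Gaussian entries of variance $\sigma^2$ and arbitrary means has least singular value at most $\eta$ with probability $O(\sqrt r\,\eta/\sigma)$ [18].
- A nonzero polynomial $F$ of degree at most two in Gaussian variables satisfies $\Pr(|F|\le\eta\,(\mathbb EF^2)^{1/2})=O(\sqrt\eta)$ [19].

We impose $O(n)$ events, choosing the exponents so that each fails with probability $O(n^{-3})$. The first is that all entries of $G$ and $H$ are at most $n$ in absolute value. Iterating (4) gives

$$M_{i,j-1}=-\sum_{l\ge0}\frac{a_i\cdots a_{i+l-1}}{b_j\cdots b_{j+l}}\,\langle g_{i+l},h_{j+l}\rangle. \tag{7}$$

The $l$-th coefficient has absolute value at most $(1-\kappa)^l$. Thus $M$ is polynomially bounded, and the terms with $l\ge n/2$ have an exponentially small sum. Since $n\ge C$, that sum is negligible against every large quantity below.

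*Part a).* The singular value bounds follow from [18], as there are $O(r^2)$ submatrices. For $u\in\ker H_J^\top$ and $j\ne k$, they imply $\|u\|\le n^{O(1)}\|u_{\{j,k\}}\|$. Hence $|\Omega_{jk}|=|\det U_{\{j,k\}}|$ is large, and so is the norm of each row of $U$. The same holds for the rows of an orthonormal basis $\tilde U$ of $\ker G_J^\top$.

*Part b).* By (7), the coefficient of $g_{i+1}$ in $p_iU$ is, up to a negligible term,

$$-\sum_{j\in J}h_{j+1}^\top U_j/b_{j+1}.$$

The row $h_{r+3}$ occurs only in the last summand, and is independent of $U$ and of the other summands. So this coefficient is large with the required probability. Conditioning on everything except $g_{i+1}$ then shows that $\|p_iU\|$ is large.

Similarly, the coefficient of $h_{j+1}^\top$ in $\tilde U^\top M_{J,j-1}$ is, up to a negligible term, $-\sum_{i\in J}a_i\tilde U_i^\top g_{i+1}/(b_jb_{j+1})$. It is large because of the independent row $g_{r+3}$. Hence the distance from $M_{J,j-1}$ to the range of $G_J$ is large. Together with a), this proves b).

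*Part c).* Let $K_l$ be the $r\times(r+2)$ matrix with columns $h_{j+l}^\top/(b_j\cdots b_{j+l})$, so that

$$q_i=-\sum_{l\ge0}a_i\cdots a_{i+l-1}\,g_{i+l}K_l. \tag{8}$$

Stack $K_1$, the first row of $K_2$, and the first row of $K_3$. The leading $r\times r$ block of this square matrix has a large least singular value by [18]. In the next two leading blocks, the bottom-right entries contain $H_{r+3,1}$ and $H_{r+5,1}$, respectively, and each is independent of the rest of its block. The two scalar Schur complements are therefore large. By block inversion, the whole matrix has a large least singular value. Fix an $H$ with this property and those in a).

For a matrix $T$, define the quadratic form

$$F_T(q,g)=qB_0Tq^\top+gH_J^\top Tq^\top.$$

By (5), $F_T(q_i,g_i)=a_i\,p_iTq_i^\top$. We claim that the coefficient norm of $F_T$ is large for every unit $T\perp T^*$.

Let this norm be $\delta$, and put $X=TB_0^{-1}$. Then the symmetric part of $X$ and the matrix $H_J^\top X$ are both $O(\delta)$. By a), $X$ is within $n^{O(1)}\delta$ of an antisymmetric matrix with range in $\ker H_J^\top$, which must be a multiple of $\Omega$. So $T$ is within $n^{O(1)}\delta$ of the line spanned by $T^*$. That distance equals one, which proves the claim.

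Now take the $R=4(r+2)^2$ rows $i=1,5,\dots,4R-3$, all of which are at most $n/2$. Let $\tilde q_i$ be (8) without the negligible terms having $i+l>n$. It depends only on $g_i,\dots,g_n$.

Conditionally on $g_{i+4},\dots,g_n$, the vector $(\tilde q_i,g_i)$ is Gaussian, and its covariance has a large least eigenvalue. Indeed, its dependence on $g_i$ and $(g_{i+1},g_{i+2},g_{i+3})$ is block triangular. The diagonal blocks are the identity and the stack of $K_1,K_2,K_3$, the latter with weights of absolute value at least $\kappa^3$.

A quadratic form with symmetric matrix $Q$, in a Gaussian vector with covariance $\Sigma$, has variance at least $2\lambda_{\min}(\Sigma)^2\|Q\|_F^2$. So $F_T(\tilde q_i,g_i)$ has a large conditional variance. Applying [19] to these rows in decreasing order gives, for each fixed unit $T\perp T^*$,

$$\Pr\big(|F_T(\tilde q_i,g_i)|\le\eta\text{ for all }R\text{ rows}\big)\le\big(n^{O(1)}\sqrt\eta\,\big)^R.$$

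These values are $n^{O(1)}$-Lipschitz in $T$ when $G$ is polynomially bounded. A net of radius $\eta n^{-O(1)}$ has at most $(n^{O(1)}/\eta)^{R/4}$ points. A union bound therefore gives failure probability $(n^{O(1)}\eta^{1/4})^R$, which is at most $n^{-3}$ for a suitable $\eta=n^{-O(1)}$.

Outside this event, every unit $T\perp T^*$ has a row with $|F_T(\tilde q_i,g_i)|\ge\eta/2$. Restoring the negligible terms proves c). ∎
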